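\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathbb B}
\newcommand{\e}{\mathrm e}
\newcommand{\pro}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{Contaminated Exp-Concave Optimization\\ with One and Two Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

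\begin{document}
\maketitle

\begin{abstract}
A sequence of $T$ convex losses is $k$-contaminated exp-concave if all but $k$ of them are exp-concave.
In dimension $d$, Kamijima and Ito gave the regret lower bound $\Omega(d\log T+\sqrt k)$ and attained it when the class of each loss is revealed.
From gradients alone they obtained $O(d\log T+\sqrt{kd\log T})$, and they left the gap open.
We show that two gradient queries per round give the optimal regret $O(d\log T+\sqrt k)$, without knowledge of $k$, the curvature, or the contaminated rounds.
For deterministic algorithms, two queries are also necessary: one query forces regret $\Omega(\sqrt{k\log d})$ on the simplex.
We match this with a one-query bound of $O(d\log T+\sqrt{k\log d})$ on polytopes with polynomially many vertices.
On arbitrary domains, one query gives $O(d\log T+\sqrt k\log d)$.
\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner makes $T$ decisions in a convex subset of $\R^d$, each before seeing the convex loss that evaluates it.
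The attainable regret depends on curvature.
It is of order $\sqrt T$ for general convex losses \citep{zinkevich} and of order $d\log T$ for exp-concave losses \citep{hak}.
Universal algorithms such as MetaGrad \citep{metagrad} adapt to the class without being told which one applies.

\citet{ki} asked what happens when $k$ of the losses fall outside the favorable class.
For exp-concave losses, they showed that this contamination costs every algorithm $\Omega(\sqrt k)$ and costs several universal algorithms $O(\sqrt{kd\log T})$.
They reached $O(\sqrt k)$ with an algorithm that knows the exp-concavity parameter and is told, after each round, whether the loss was contaminated.
They posed the problem of closing the gap without this information, and they expected the lower bound to be the tight one.
We show that the answer depends on the number of gradients that the learner sees in a round.

\begin{table}[t]
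\caption{Cost of $k$ contaminated rounds among $\alpha$-exp-concave losses, for $G=D=1$ and $d\ge2$.
Each upper bound has the further term $O((d/\gamma)\log T)$, where $\gamma=\frac12\min\{1,\alpha\}$.
KI stands for \citet{ki}.
The new lower bound is for deterministic algorithms on the simplex, with $\log_2d\le k\le T/d$.}\label{table}
\begin{center}\small
\begin{tabular}{lll}
\toprule
\textbf{FEEDBACK}&\textbf{UPPER BOUNDS}&\textbf{LOWER BOUNDS}\\
\midrule
Gradients&$O(\sqrt{kd\log T})$ (KI)&$\Omega(\sqrt k)$ (KI)\\
Gradient and class of the loss&$O(\sqrt k)$ (KI)&$\Omega(\sqrt k)$ (KI)\\
\midrule
One gradient&$O(\sqrt k\log d)$ \textbf{(Corollary~\ref{cor:one})}&$\Omega(\sqrt{k\log d})$ \textbf{(Theorem~\ref{thm:lower})}\\
One gradient, $d^{O(1)}$ vertices&$O(\sqrt{k\log d})$ \textbf{(Corollary~\ref{cor:one})}&$\Omega(\sqrt{k\log d})$ \textbf{(Theorem~\ref{thm:lower})}\\
Two gradients&$O(\sqrt k)$ \textbf{(Theorem~\ref{thm:two})}&$\Omega(\sqrt k)$ (KI)\\
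\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Our Contribution}

Table~\ref{table} lists our three results.
(i) Section~\ref{sec:lower} shows that the cost $\sqrt k$ is out of reach for deterministic algorithms with one gradient per round.
(ii) Section~\ref{sec:one} reduces the factor $\sqrt{d\log T}$ to $\log d$ with one gradient.
This settles the dependence on $T$ and $k$ in every fixed dimension.
On polytopes with polynomially many vertices the factor is $\sqrt{\log d}$, which matches (i).
(iii) Section~\ref{sec:two} removes the factor on every domain by using a second gradient.
Both algorithms are deterministic, and neither uses $k$, $\alpha$, function values, or class information.

The lower bound runs a knockout tournament among the vertices of the simplex.
Only the matches of the eventual champion are contaminated, and one gradient cannot distinguish them from the other matches.

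The one-gradient upper bound follows from a stronger form of MetaGrad's variance bound, in which the contribution of each round is capped at a level independent of $T$.
We prove it through a martingale inequality, using matrix potentials on tensor powers of the comparator and a local lemma for supermartingales.

The two-gradient algorithm builds a convex lower model of each loss that is valid in every round.
When the loss is exp-concave, this model is curved enough for exponential weights.
The algorithm increases its regularization only when the model fails a test.

\section{Related Work}

The closest work is \citet{ki}.
We use their Corollary~4.8 (the lower bound), Corollary~5.5 (universal algorithms), and Theorem~6.2 (revealed classes) as benchmarks.
Their Corollary~5.5 covers MetaGrad, Maler \citep{maler}, and USC \citep{usc}.
More recently, \citet{asgari} treated contaminated strongly convex losses with a single quadratic leader.
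In that bound, as in Corollary~5.5, $k$ is multiplied under the square root by the complexity factor of the uncontaminated term.
\citet{yang} give a single learner that is optimal on sequences from any one of the three usual classes.
\citet{sakaue} proves horizon-free bounds in terms of first powers of the linearized excess losses, whereas exp-concavity offsets their squares.

The passage between regret bounds and martingale inequalities in Section~\ref{sec:one} follows the approach of \citet{frs} and \citet{rs}.
Our version uses a fixed point, in the spirit of defensive forecasting \citep{vts}.
Trace-exponential potentials come from matrix concentration and matrix online learning \citep{aw,trw}.
The use of symmetric tensor powers is borrowed from quantum information \citep{harrow}.
Lemma~\ref{lem:local} is modeled on the Lov\'asz local lemma, and its recursion resembles that of \citet{shearer}.

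Section~\ref{sec:two} builds on continuous exponential weights \citep{hak}.
Tuning a learning rate by observed failures of mixability is the idea of AdaHedge \citep{adahedge}.
Adding two regularizers to obtain the better of two stability bounds is known from the bandit literature \citep{bcl}.
Our lower bound is a resisting-oracle argument in the sense of \citet{ny}.

\section{Problem Setting}

This section fixes the feedback model and recalls the notion of contamination.

\subsection{OCO Framework and Assumptions}

Let $\X\subset\R^d$ be nonempty, compact, and convex, and let $T\ge3$.
In round $t\in[T]$, the learner commits to $x_t\in\X$ and incurs $f_t(x_t)$, where $f_t$ is convex and differentiable.
A \emph{one-gradient} algorithm then observes $\nabla f_t$ at one point of $\X$ of its choice.
A \emph{two-gradient} algorithm does so at two points in succession.
The regret is
\[
R_T:=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\X}\sum_{t=1}^Tf_t(x).
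\]

\begin{assumption}
The diameter of $\X$ is at most $D$, and $\|\nabla f_t\|\le G$ on $\X$ for every $t$, in the Euclidean norm.
The learner knows $\X$, $D$, $G$, and $T$.
\end{assumption}

A function $f$ is $\alpha$-exp-concave if $\e^{-\alpha f}$ is concave on $\X$.
We write $\gamma:=\frac12\min\{1/(GD),\alpha\}$.

\begin{lemma}[\citealp{hazan}; see also \citealp{ki}, Lemma~3.4]\label{lem:ec}
If $f_t$ is $\alpha$-exp-concave, then for all $x,y\in\X$,
\begin{equation}\label{eq:ec}
f_t(x)\ge f_t(y)+\pro{\nabla f_t(y)}{x-y}+\frac\gamma2\pro{\nabla f_t(y)}{x-y}^2.
\end{equation}
\end{lemma}

Throughout, $O(\cdot)$ and $C$ stand for absolute constants, $\B$ is the closed unit ball, and $M:=d\log T$.
In the algorithms and in all proofs of upper bounds, we assume $G=D=1$ and $0\in\X$, so that $\X\subset\B$.
This is achieved by replacing $f_t(x)$ with $f_t(x_0+Dx)/(GD)$ for some $x_0\in\X$, which divides the regret by $GD$ and multiplies $\gamma$ by $GD$.

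\subsection{Contaminated Case}

\begin{definition}[\citealp{ki}]
The sequence $(f_1,\dots,f_T)$ is \emph{$k$-contaminated $\alpha$-exp-concave} if at most $k$ of its members fail to be $\alpha$-exp-concave.
\end{definition}

The lower bound of \citet{ki} for this class is $\Omega((d/\alpha)\log T+GD\sqrt k)$, and it allows full access to past losses.
Their upper bound with revealed classes is $O((d/\gamma)\log T+GD\sqrt k)$.
The two agree when $\alpha GD=O(1)$, and we call the latter bound optimal in this sense.

\section{Regret Lower Bounds}\label{sec:lower}

This section shows that one gradient per round cannot give the optimal bound deterministically.

\begin{theorem}\label{thm:lower}
Let $\X$ be the probability simplex in $\R^d$, where $d\ge2$, and let $D=\sqrt2$, $G=3/2$, and $\alpha=2/9$.
For $1\le k\le T/2$, put
\[
h:=\min\bigl\{k,\ \lfloor\log_2\min\{d,T/k\}\rfloor\bigr\}.
\]
Every deterministic one-gradient algorithm has $R_T\ge\sqrt{kh}/6$ on some $k$-contaminated $\alpha$-exp-concave sequence.
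This holds even if the algorithm knows $k$ and $\alpha$ and also observes the function value at its query point.
\end{theorem}

\begin{proof}
We first generate the answers to the queries at random, and then choose losses that agree with them.

Let $n$ be the largest odd integer not exceeding $k/h$, so that $n\ge k/(3h)$.
Place $1,\dots,2^h$ at the leaves of a complete binary tree.
Each internal node is a match of $n$ consecutive rounds between the winners of its two subtrees.
The matches are played from the bottom up in a fixed order and take $(2^h-1)n\le T$ rounds.
In any remaining round we answer with value $0$ and gradient $g_t=0$.

Consider a match with left entrant $i$ and right entrant $j$.
If the algorithm queries $y_t$ in a round of this match, set
\[
v_t:=\frac{y_{t,j}e_i-y_{t,i}e_j}{y_{t,i}+y_{t,j}},
\]
or $v_t:=e_i$ if the denominator vanishes.
Then $\pro{v_t}{y_t}=0$, $\|v_t\|\le1$, and $v_{t,i}-v_{t,j}=1$.
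We answer with value $0$ and gradient $g_t:=\epsilon_tv_t$, where the $\epsilon_t$ are independent uniform signs.

Let $s_i$ and $s_j$ be the sums of $g_{t,i}$ and $g_{t,j}$ over the match.
The entrant with the smaller sum wins.
There is no tie, since $s_i-s_j=\sum_t\epsilon_t$ is odd.
Both sums have mean zero, so
\begin{equation}\label{eq:match}
\E\min\{s_i,s_j\}=-\tfrac12\E\Bigl|\sum\nolimits_t\epsilon_t\Bigr|\le-\tfrac12\sqrt{n/3}.
\end{equation}
Here we applied $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}$ and $\E S^4\le3n^2$ to $S=\sum_t\epsilon_t$.

Let $c$ be the champion, and let $\varphi(s):=s+s^2/4$. Define
\[
f_t(x):=\begin{cases}\pro{g_t}{x}&\text{if round $t$ belongs to a match played by $c$},\\
\varphi(\pro{g_t}{x})&\text{otherwise.}\end{cases}
\]
The first case occurs in $nh\le k$ rounds.
On $[-1,1]$ we have $|\varphi'|\le3/2$ and $\varphi''=1/2\ge\frac29(\varphi')^2$.
Thus the other losses are $\alpha$-exp-concave, and all gradients have norm at most $G$.
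In both cases $f_t(y_t)=0$ and $\nabla f_t(y_t)=g_t$.
Being deterministic, the algorithm therefore repeats the simulated run on the sequence $(f_t)$.

We have $f_t(x_t)\ge\pro{g_t}{x_t}$.
Also $f_t(e_c)=g_{t,c}$, because $g_{t,c}=0$ outside the matches of $c$.
Since $x_t$ and $v_t$ are determined before $\epsilon_t$, it follows that $\E R_T\ge-\E\sum_tg_{t,c}$.

Whether the left or the right entrant wins a match depends only on the signs of that match.
Hence the event that the winner of a given match becomes champion depends only on later signs, and it is independent of the minimum in \eqref{eq:match}.
Exactly $h$ of these events occur.
Consequently $\E R_T\ge\frac h2\sqrt{n/3}\ge\sqrt{kh}/6$, and some choice of signs gives at least this regret.
\end{proof}

\begin{remark}
Take $T=kd$ and let $k\to\infty$.
The theorem excludes every bound $C_d\log T+C\sqrt k$ with $C$ independent of $d$, however large $C_d$ is.
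\end{remark}

\section{Regret Upper Bounds with One Gradient}\label{sec:one}

In this section the learner observes only $g_t:=\nabla f_t(x_t)$.
Write $z_t^x:=\pro{g_t}{x_t-x}$.
Let $K$ be the number of extreme points of $\X$, possibly infinite, and set
\[
\Gamma:=\min\{\log^2(\e d),\ \log(\e dK)\}.
\]

\begin{theorem}\label{thm:one}
There is a deterministic one-gradient algorithm such that, for all loss sequences and all $x\in\X$,
\[
\sum_{t=1}^Tz_t^x\le C\bigl(\sqrt{Q_T^x}+GDd\log T\bigr),
\qquad
Q_T^x:=\sum_{t=1}^T\min\bigl\{G^2D^2\Gamma,\ (z_t^x)^2d\log T\bigr\}.
\]
\end{theorem}

Dropping the first entry of the minimum gives the variance bound of MetaGrad.
The proof needs three lemmas, which are proved in Appendix~\ref{app}.
All random processes below are adapted processes on finite filtered probability spaces.
We write $\E_{t-1}$ for expectation given the first $t-1$ rounds, and $\Delta X_t:=X_t-X_{t-1}$.

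The first lemma turns a probabilistic statement into an algorithm.

\begin{lemma}\label{lem:game}
Let $\Phi\colon(\X\times\B)^T\to\R$ be continuous.
Suppose that $\Pr(\Phi\le0)>0$ for every process $(x_t,g_t)_{t\le T}$ in $\X\times\B$ satisfying
\begin{equation}\label{eq:fair}
\E_{t-1}z_t^x\le0\qquad\text{for all $t\in[T]$ and $x\in\X$.}
\end{equation}
Then some deterministic rule for choosing $x_t$ from $g_1,\dots,g_{t-1}$ ensures $\Phi\le0$ for all $g_1,\dots,g_T\in\B$.
\end{lemma}

Call a real process $X$ \emph{$\eta$-damped} if
\[
X_0=0,\qquad|\Delta X_t|\le1,\qquad\E_{t-1}\Delta X_t\le-\eta\,\E_{t-1}|\Delta X_t|.
\]
The second lemma controls such processes at many rates simultaneously.
A union bound over the rates would bring a factor $\log\log T$ into the analysis.

\begin{lemma}\label{lem:local}
Let $0<\eta_0\le1$ and $\eta_j:=32^{-j}\eta_0$.
If $X^j$ is $\eta_j$-damped for $j=0,\dots,J$, then
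\[
\Pr\bigl(X_T^j\le12/\eta_j\ \text{ for all }j\bigr)\ge2^{-J-1}.
\]
\end{lemma}

The third lemma deals with large values of $z_t^x$. For an integer $m\ge2$, put
\[
\zeta_t^x:=z_t^x/4,\qquad\phi(\zeta):=\zeta(1-\zeta^2)^{m-1},\qquad\psi(\zeta):=\zeta-\phi(\zeta),\qquad
N^x:=\sum_{t=1}^T\min\{1,m(\zeta_t^x)^2\}.
\]

\begin{lemma}\label{lem:tensor}
For every process $(x_t,g_t)$ in $\X\times\B$ and every $0<\eta\le1/(8\sqrt m)$, there is an $\eta$-damped process $X$ such that, on every outcome and for all $x\in\X$,
\[
\sum_{t=1}^T\bigl(\psi(\zeta_t^x)-\E_{t-1}\psi(\zeta_t^x)\bigr)\le24X_T+\frac{C\Gamma}\eta+12\eta N^x.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Set $m:=1+\lceil M/\Gamma\rceil$.
Since $1\le\Gamma\le2d\le2M$, we have $M\le\Gamma m\le5M$.
Moreover, $\phi(\zeta)^2\le\zeta^2(1-\zeta^2)^{m-1}\le\min\{\zeta^2,1/m\}$ for $|\zeta|\le1$. Hence
\begin{equation}\label{eq:compare}
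\Gamma N^x\le Q_T^x,\qquad M\sum_t\phi(\zeta_t^x)^2\le Q_T^x,\qquad\Gamma\sqrt m\le4M.
\end{equation}
Fix a process satisfying \eqref{eq:fair}. We treat $\psi$ and $\phi$ separately.

Let $\eta_0:=1/(8\sqrt m)$ and $J:=\lceil\log_{32}T\rceil$, and apply Lemma~\ref{lem:tensor} with each $\eta_j=32^{-j}\eta_0$.
By Lemma~\ref{lem:local}, there is an event of probability at least $2^{-J-1}$ on which, for all $x$,
\begin{equation}\label{eq:large}
\sum_t\bigl(\psi(\zeta_t^x)-\E_{t-1}\psi(\zeta_t^x)\bigr)
\le C\min_{0\le j\le J}\Bigl(\frac\Gamma{\eta_j}+\eta_jN^x\Bigr)=O\bigl(\sqrt{Q_T^x}+M\bigr).
\end{equation}
For the last step, take the largest $\eta_j\le\sqrt{\Gamma/N^x}$, which exists because $N^x\le T$.
This gives $O(\sqrt{\Gamma N^x}+\Gamma\sqrt m)$, and \eqref{eq:compare} applies.

Next, fix $x$ and $\beta\in(0,1]$, and write $\phi_t:=\phi(\zeta_t^x)\in[-\frac14,\frac14]$.
The inequality $\e^{w-w^2}\le1+w$ for $w\ge-\frac12$ gives $\E_{t-1}\exp(\beta\phi_t-\beta^2\phi_t^2)\le\exp(\beta\E_{t-1}\phi_t)$.
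By iteration and Markov's inequality,
\begin{equation}\label{eq:net}
\sum_t(\phi_t-\E_{t-1}\phi_t)\le\beta\sum_t\phi_t^2+\frac{CM}\beta
\end{equation}
fails with probability at most $\e^{-CM}$.
Take a union bound over $\beta=2^{-i}$ with $0\le i\le\lceil\log_2T\rceil$, and over a $(1/T)$-net of $\X$ with at most $(3T)^d$ points.
For a large enough absolute constant $C$, the total failure probability is less than $2^{-J-1}$.
Since $|\phi'|\le2$ on $[-1,1]$, moving $x$ to its nearest net point changes both sides of \eqref{eq:net} by $O(1)$.
Now take the largest grid value $\beta\le(M/\sum_t\phi_t^2)^{1/2}$ and use \eqref{eq:compare}.
Outside the failure event, we obtain for all $x$
\begin{equation}\label{eq:small}
\sum_t\bigl(\phi(\zeta_t^x)-\E_{t-1}\phi(\zeta_t^x)\bigr)\le C\bigl(\sqrt{Q_T^x}+M\bigr).
\end{equation}

With positive probability, \eqref{eq:large} and \eqref{eq:small} both hold.
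By \eqref{eq:fair}, we have $z_t^x\le4(\zeta_t^x-\E_{t-1}\zeta_t^x)$.
Thus, for an absolute constant $C_0$ that does not depend on the process, the continuous function
\[
\Phi:=\max_{x\in\X}\Bigl\{\sum_tz_t^x-C_0\bigl(\sqrt{Q_T^x}+M\bigr)\Bigr\}
\]
is nonpositive with positive probability. Lemma~\ref{lem:game} supplies the algorithm.
\end{proof}

The cap in $Q_T^x$ limits the effect of a contaminated round.
In the other rounds, curvature cancels the variance term, as in \citet{metagrad} and \citet{ki}.

\begin{corollary}\label{cor:one}
For every $k$ and $\alpha$, the algorithm of Theorem~\ref{thm:one} satisfies
\[
R_T=O\Bigl(\frac d\gamma\log T+GD\sqrt{k\Gamma}\Bigr)
\]
on all $k$-contaminated $\alpha$-exp-concave sequences.
\end{corollary}

\begin{proof}
Let $x$ be a best fixed decision, and let $V$ be the sum of $(z_t^x)^2$ over the rounds with an $\alpha$-exp-concave loss.
Then $Q_T^x\le k\Gamma+MV$. Convexity and \eqref{eq:ec} give
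\[
R_T\le\sum_tz_t^x-\frac\gamma2V\le C\sqrt{k\Gamma}+CM+C\sqrt{MV}-\frac\gamma2V
\le C\sqrt{k\Gamma}+CM+\frac{C^2M}{2\gamma}.
\]
The claim follows because $\gamma\le1/2$.
\end{proof}

The simplex has $K=d$, so Theorem~\ref{thm:lower} and Corollary~\ref{cor:one} determine the rate there.

\begin{corollary}
In the setting of Theorem~\ref{thm:lower}, suppose that $(d\log T)^2\le k\le T/d$.
Then the minimax regret of deterministic one-gradient algorithms is $\Theta(\sqrt{k\log d})$.
\end{corollary}

\section{Regret Upper Bounds Given a Second Gradient}\label{sec:two}

We now show that a second gradient replaces both the class information and the knowledge of $\alpha$.
Let $\pi$ be the uniform distribution on $\X$, taken within its affine hull.
For a distribution $q$ on $\X$ with mean $\bar q$, define
\[
\Psi(q):=\frac12\|\bar q\|^2+\frac1M\KL(q\|\pi).
\]
Algorithm~\ref{alg} follows the regularized leader over distributions, with regularizer $\Psi$.
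We say that round $t$ \emph{fails} if the counter $c_t$ increases.

\begin{algorithm}[t]
\caption{Algorithm using two gradients (for $G=D=1$ and $0\in\X$)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE convex set $\X\subset\R^d$, horizon $T$
\STATE Set $c_1:=1$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Set $b_t:=\sqrt{c_t}$ and $\theta_t:=M/b_t$.
\STATE Let $q_t$ minimize $\mathcal F_t(q):=\E_{x\sim q}\sum_{s<t}\ell_s(x)+b_t\Psi(q)$.
\STATE Play $x_t:=\bar q_t$ and query $g_t:=\nabla f_t(x_t)$.
\STATE Query $g_t':=\nabla f_t(y_t)$ at
\[y_t:=x_t+\tfrac12\E_{x\sim q_t}\bigl[(x-x_t)\mathbf 1\{\pro{g_t}{x-x_t}>0\}\bigr].\]
\STATE Set $\ell_t(x):=\pro{g_t}{x-x_t}+\max\{0,\pro{g_t'-g_t}{x-y_t}\}$.
\STATE Set $c_{t+1}:=c_t+1$ if $\E_{q_t}\e^{-\theta_t\ell_t}>1$, and $c_{t+1}:=c_t$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The point $y_t$ is an average of points of $\X$, so the second query is feasible.
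Each $\ell_t$ is convex.
Two lemmas precede the regret bound. The first describes $q_t$.

\begin{lemma}\label{lem:leader}
The minimizer $q_t$ exists and is log-concave. For every distribution $q$ on $\X$,
\begin{equation}\label{eq:leader}
\mathcal F_t(q)=\mathcal F_t(q_t)+\frac1{\theta_t}\KL(q\|q_t)+\frac{b_t}2\|\bar q-x_t\|^2.
\end{equation}
\end{lemma}

\begin{proof}
For $v\in\R^d$, let $q^v$ have density $Z(v)^{-1}\exp(-\theta_t\sum_{s<t}\ell_s(x)-M\pro vx)$ with respect to $\pi$.
This distribution is log-concave.
The function $\frac M2\|v\|^2+\log Z(v)$ is strongly convex, and its gradient is $M(v-\overline{q^v})$.
Its minimizer $v$ therefore equals the mean of $q^v$.
Expanding the relative entropy gives
\[
\mathcal F_t(q)=\frac1{\theta_t}\KL(q\|q^v)+\frac{b_t}2\|\bar q-v\|^2-\frac{b_t}2\|v\|^2-\frac{\log Z(v)}{\theta_t}.
\]
Hence $q_t=q^v$ and $x_t=v$, and \eqref{eq:leader} follows.
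\end{proof}

We use the following standard consequence of Borell's lemma \citep[Section~2.4]{bgvv}.
There is an absolute constant $\kappa\ge1$ such that
\begin{equation}\label{eq:borell}
\E U^2\le\kappa(\E|U|)^2
\end{equation}
whenever $U$ is a linear functional of a log-concave random vector.

\begin{lemma}\label{lem:model}
In every round, $\ell_t(x)\le f_t(x)-f_t(x_t)$ for all $x\in\X$.
If $f_t$ is $\alpha$-exp-concave and $\theta_t\le\gamma/(128\kappa)$, then round $t$ does not fail.
\end{lemma}

\begin{proof}
Put $\delta:=g_t'-g_t$.
By convexity, $f_t(x)-f_t(x_t)$ is at least $\pro{g_t}{x-x_t}$, and it is also at least
\[
\pro{g_t}{y_t-x_t}+\pro{g_t'}{x-y_t}=\pro{g_t}{x-x_t}+\pro\delta{x-y_t}.
\]
This proves the first claim.

For the second claim, draw $x\sim q_t$ and write $\ell_t(x)=U+V$ with $U:=\pro{g_t}{x-x_t}$.
Then $\E U=0$, $|U|\le1$, and $0\le V\le2$.
Also $\pro{g_t}{y_t-x_t}=\frac14\E|U|$.
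Add \eqref{eq:ec}, expanded at $x_t$ and evaluated at $y_t$, to the inequality $f_t(x_t)\ge f_t(y_t)+\pro{g_t'}{x_t-y_t}$.
Together with \eqref{eq:borell}, this gives
\[
\pro\delta{y_t-x_t}\ge\frac\gamma2\pro{g_t}{y_t-x_t}^2\ge\frac\gamma{32\kappa}\E U^2.
\]
By the definition of $y_t$,
\[
\E V\ge\E\bigl[\pro\delta{x-y_t}\mathbf 1\{U>0\}\bigr]
=\bigl(2-\Pr(U>0)\bigr)\pro\delta{y_t-x_t}\ge\frac\gamma{32\kappa}\E U^2.
\]
Finally, $\e^{-w}\le1-w+w^2$ for $w\ge-1$, and $(U+V)^2\le2U^2+4V$.
Since $\theta_t\le1/8$,
\[
\E\e^{-\theta_t\ell_t}\le1-\theta_t(1-4\theta_t)\E V+2\theta_t^2\E U^2
\le1-\theta_t\Bigl(\frac\gamma{64\kappa}-2\theta_t\Bigr)\E U^2\le1.\qedhere
\]
\end{proof}

These two lemmas give the optimal bound.

\begin{theorem}\label{thm:two}
For every $k$ and $\alpha$, Algorithm~\ref{alg} satisfies
\[
R_T=O\Bigl(\frac d\gamma\log T+GD\sqrt k\Bigr)
\]
on all $k$-contaminated $\alpha$-exp-concave sequences.
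\end{theorem}

\begin{proof}
Define $b_{T+1}$ and $\mathcal F_{T+1}$ by the formulas in the algorithm.
Since $\Psi\ge0$ and $b_{t+1}\ge b_t$, equation \eqref{eq:leader} gives, for every $q$,
\[
\mathcal F_{t+1}(q)-\mathcal F_t(q_t)\ge\E_q\ell_t+\frac1{\theta_t}\KL(q\|q_t)+\frac{b_t}2\|\bar q-x_t\|^2.
\]
By the Gibbs variational inequality, the first two terms on the right sum to at least $-\theta_t^{-1}\log\E_{q_t}\e^{-\theta_t\ell_t}$.
The right side is therefore nonnegative unless the round fails.
In every round it is at least $-1/(2b_t)$, because $\E_q\ell_t\ge\pro{g_t}{\bar q-x_t}\ge-\|\bar q-x_t\|$.
As $\mathcal F_1\ge0$, summing over the rounds yields
\[
\min_q\mathcal F_{T+1}(q)\ge-\sum_{i=1}^{c_{T+1}-1}\frac1{2\sqrt i}\ge-b_{T+1}.
\]

Let $x^*$ be a best fixed decision, and let $q$ be uniform on $(1-1/T)x^*+\X/T$.
Then $\KL(q\|\pi)\le M$, so $\Psi(q)\le3/2$.
The support of $q$ lies within distance $1/T$ of $x^*$, so Lemma~\ref{lem:model} gives $\E_q\sum_t\ell_t\le1-R_T$.
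It follows that
\[
R_T\le1+\tfrac52\sqrt{c_{T+1}}.
\]
By Lemma~\ref{lem:model}, a round with an $\alpha$-exp-concave loss can fail only while $c_t<(128\kappa M/\gamma)^2$.
Hence $c_{T+1}\le1+k+(128\kappa M/\gamma)^2$, which proves the theorem.
\end{proof}

\begin{remark}
Corollary~\ref{cor:one} and Theorem~\ref{thm:two} use exp-concavity only through \eqref{eq:ec}.
They therefore also cover contaminated $\lambda$-strongly convex losses, with $\gamma=\min\{\lambda/G^2,1/(2GD)\}$.
This gives the optimal order $\log T+\sqrt k$ in fixed dimension.
We do not address dimension-free bounds for that class.
\end{remark}

\begin{remark}
Our results concern the number of queries, and we make no claim about running time.
The algorithm of Theorem~\ref{thm:one} is defined by backward induction.
Algorithm~\ref{alg} is explicit, but we treat its integrals against log-concave densities as exact.
\end{remark}

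\section{Conclusion}

The optimal regret for contaminated exp-concave losses can be attained from gradients alone.
Two queries per round suffice, and deterministic algorithms need two.
With one query, the cost of contamination is still independent of the horizon, and on the simplex it is of order $\sqrt{k\log d}$.
Two questions about a single query remain.
Over arbitrary domains, we locate the factor multiplying $\sqrt k$ only between $\sqrt{\log d}$ and $\log d$.
We also do not know whether randomization removes this factor against an oblivious adversary.

\begin{thebibliography}{99}\small
\bibitem[Ahlswede and Winter(2002)]{aw} R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Transactions on Information Theory}, 48, 2002.
\bibitem[Asgari(2026)]{asgari} K.~Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190.
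\bibitem[Brazitikos et~al.(2014)]{bgvv} S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H.~Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. AMS, 2014.
\bibitem[Bubeck et~al.(2018)]{bcl} S.~Bubeck, M.~Cohen, and Y.~Li. Sparsity, variance and curvature in multi-armed bandits. \emph{ALT}, 2018.
\bibitem[de~Rooij et~al.(2014)]{adahedge} S.~de~Rooij, T.~van Erven, P.~Gr\"unwald, and W.~Koolen. Follow the leader if you can, hedge if you must. \emph{JMLR}, 15, 2014.
\bibitem[Foster et~al.(2015)]{frs} D.~Foster, A.~Rakhlin, and K.~Sridharan. Adaptive online learning. \emph{NeurIPS}, 2015.
\bibitem[Harrow(2013)]{harrow} A.~Harrow. The church of the symmetric subspace. arXiv:1308.6595.
\bibitem[Hazan(2016)]{hazan} E.~Hazan. Introduction to online convex optimization. \emph{Foundations and Trends in Optimization}, 2, 2016.
\bibitem[Hazan et~al.(2007)]{hak} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
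\bibitem[Kamijima and Ito(2024)]{ki} T.~Kamijima and S.~Ito. Contaminated online convex optimization. arXiv:2404.18093.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Pisier(1981)]{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem[Rakhlin and Sridharan(2017)]{rs} A.~Rakhlin and K.~Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. \emph{COLT}, 2017.
\bibitem[Sakaue(2026)]{sakaue} S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.
\bibitem[Shearer(1985)]{shearer} J.~Shearer. On a problem of Spencer. \emph{Combinatorica}, 5, 1985.
\bibitem[Tsuda et~al.(2005)]{trw} K.~Tsuda, G.~R\"atsch, and M.~Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{JMLR}, 6, 2005.
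\bibitem[van Erven and Koolen(2016)]{metagrad} T.~van Erven and W.~Koolen. MetaGrad: Multiple learning rates in online learning. \emph{NeurIPS}, 2016.
\bibitem[Vovk et~al.(2005)]{vts} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem[Wang et~al.(2019)]{maler} G.~Wang, S.~Lu, and L.~Zhang. Adaptivity and optimality: A universal algorithm for online convex optimization. \emph{UAI}, 2019.
\bibitem[Yang et~al.(2026)]{yang} W.~Yang, M.~Schliserman, P.~Zhao, T.~Koren, and L.~Zhang. Revisiting universal online convex optimization. arXiv:2612.49342.
\bibitem[Zhang et~al.(2022)]{usc} L.~Zhang, G.~Wang, J.~Yi, and T.~Yang. A simple yet universal strategy for online convex optimization. \emph{ICML}, 2022.
\bibitem[Zinkevich(2003)]{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

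\appendix
\section{Missing Proofs}\label{app}

This appendix proves the three lemmas of Section~\ref{sec:one}.

\subsection{Proof of Lemma~\ref{lem:game}}

\begin{proof}
Set $v_T:=\Phi$. For a history $\omega$ of length $t-1$, define
\[
v_{t-1}(\omega):=\min_{y\in\X}\max_{g\in\B}v_t(\omega,y,g).
\]
These functions are continuous by compactness.
A learner who always plays a minimizer ensures $\Phi\le v_0$, so it suffices to show $v_0\le0$.

Fix $\omega$, and let $\mathcal G(y):=\{g\in\B:v_t(\omega,y,g)\ge v_{t-1}(\omega)\}$.
This correspondence has nonempty values and a closed graph.
By Carath\'eodory's theorem and compactness, so does $y\mapsto\conv\mathcal G(y)$.
Kakutani's fixed point theorem thus applies to
\[
(y,g)\longmapsto\Bigl(\argmin_{x\in\X}\pro gx\Bigr)\times\conv\mathcal G(y)
\]
on $\X\times\B$.
It gives a point $y$ and a finitely supported distribution on $\mathcal G(y)$ whose mean $\bar g$ satisfies $\pro{\bar g}{y-x}\le0$ for all $x\in\X$.

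After the history $\omega$, set $x_t:=y$ and draw $g_t$ from this distribution.
The resulting process has finitely many outcomes and satisfies \eqref{eq:fair}.
Along every outcome $v_t$ is nondecreasing, so $\Phi\ge v_0$ always.
By hypothesis, $\Phi\le0$ on some outcome. Hence $v_0\le0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

\begin{proof}
Put $\beta_j:=\eta_j/8$, $\varepsilon_j:=\eta_j/4$, and $u_{t,j}:=1-\frac14\exp(\beta_jX_t^j)<1$.
Fix a round $t$, and abbreviate $u:=u_{t-1}$ and $u':=u_t$.
For $|w|\le1$ we have $|\e^{\beta_jw}-1|\le2\beta_j|w|$ and $\e^{\beta_jw}-1\le\beta_jw+\beta_j^2|w|$. Therefore
\[
|u_j'-u_j|\le2\beta_j(1-u_j)|\Delta X_t^j|,\qquad
\E_{t-1}(u_j'-u_j)\ge\beta_j(\eta_j-\beta_j)(1-u_j)\E_{t-1}|\Delta X_t^j|.
\]
In particular, if $u_j>0$, then
\begin{equation}\label{eq:u}
|u_j'-u_j|\le\varepsilon_j,\qquad\E_{t-1}(u_j'-u_j)\ge\varepsilon_j\E_{t-1}|u_j'-u_j|.
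\end{equation}

Let $W(u)$ be the symmetric tridiagonal matrix with diagonal $u_0,\dots,u_J$ and all adjacent off-diagonal entries equal to $8^{-1/2}$.
Set $Y_t:=\det W(u_t)$ if $W(u_t)\succ0$, and $Y_t:=0$ otherwise.
We will show that $Y$ is a submartingale.

Let $\Lambda_j(u)$ be the principal minor on the indices $j,\dots,J$, with $\Lambda_{J+1}:=1$.
The ratios $r_j:=\Lambda_j/\Lambda_{j+1}$ satisfy
\[
r_J=u_J,\qquad r_j=u_j-\frac1{8r_{j+1}}.
\]
By Sylvester's criterion, $W(u)\succ0$ exactly when all $r_j$ are positive.
In that case $r_j\le u_j<1$ for all $j$, and $r_{j-1}>0$ forces $r_j>1/8$ for $j\ge1$.
Thus $0\le Y_t\le1$.
At time $0$ all $u_j$ equal $3/4$, so all $r_j\ge1/2$ and $Y_0\ge2^{-J-1}$.

If $Y_{t-1}=0$, the submartingale inequality is trivial.
Suppose that $W(u)\succ0$, and let $r_j'$ be the ratios for $u'$.
We claim that
\[
|r_j'-r_j|\le2\varepsilon_j\quad\text{and}\quad r_j'>1/16\qquad(1\le j\le J).
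\]
The second assertion follows from the first, because $2\varepsilon_j\le1/64$.
The first holds for $j=J$ by \eqref{eq:u}, and it follows for smaller $j$ by downward induction:
\[
|r_j'-r_j|\le\varepsilon_j+\frac{|r_{j+1}'-r_{j+1}|}{8r_{j+1}r_{j+1}'}\le\varepsilon_j+32\varepsilon_{j+1}=2\varepsilon_j.
\]
The claim has two consequences.
First, $W(u')\succ0$ exactly when $\det W(u')>0$, so $Y_t\ge\det W(u')$.
Second, $|r_i'/r_i-1|\le16\varepsilon_i$ for $i\ge1$, and hence
\begin{equation}\label{eq:minor}
\Bigl|\frac{\Lambda_{j+1}(u')}{\Lambda_{j+1}(u)}-1\Bigr|\le\exp\Bigl(\frac{16}{31}\varepsilon_j\Bigr)-1\le\varepsilon_j\qquad(0\le j\le J).
\end{equation}

Let $\Xi_j(u)>0$ be the principal minor on the indices $0,\dots,j-1$, with $\Xi_0:=1$.
Replacing $u_j$ by $u_j'$ in the order $j=J,\dots,0$ gives
\[
\det W(u')-\det W(u)=\sum_{j=0}^J\Xi_j(u)\,\Lambda_{j+1}(u')\,(u_j'-u_j).
\]
By \eqref{eq:minor}, the conditional expectation of the $j$th term is at least
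\[
\Xi_j(u)\Lambda_{j+1}(u)\bigl(\E_{t-1}(u_j'-u_j)-\varepsilon_j\E_{t-1}|u_j'-u_j|\bigr),
\]
which is nonnegative by \eqref{eq:u}.

So $Y$ is a submartingale, and $\Pr(Y_T>0)\ge\E Y_T\ge2^{-J-1}$.
If $Y_T>0$, then every $u_{T,j}$ is positive, which means $X_T^j<8\log4/\eta_j<12/\eta_j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tensor}}

Map $x\in\X$ to the unit vector
\[
\hat x:=\tfrac12\bigl(x,\,1,\,1,\,\sqrt{2-\|x\|^2}\bigr)\in\R^{d+3}.
\]
This map is $1$-Lipschitz on $\B$.
Let $\mathcal H_n$ be the span of $\{v^{\otimes n}:v\in\R^{d+3}\}$, which has dimension $\binom{n+d+2}n$.
For a symmetric operator $A$ on $\mathcal H_n$, write $A[x]:=\pro{\hat x^{\otimes n}}{A\hat x^{\otimes n}}$.

We need two auxiliary facts. The first represents the terms of the identity
\begin{equation}\label{eq:psi}
\psi(\zeta)=\sum_{n=2}^m\zeta^3(1-\zeta^2)^{n-2}
\end{equation}
by bounded operators. Put $w_n:=2\bigl(n\binom n2\bigr)^{-1/2}\le4n^{-3/2}$.

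\begin{lemma}\label{lem:operators}
Let $y\in\X$ and $g\in\B$.
For each $n\ge2$ there are symmetric operators $A_n,P_n$ on $\mathcal H_n$ with
\[
-P_n\preceq A_n\preceq P_n\preceq I,\qquad A_n^2\preceq P_n,
\]
such that, for all $x\in\X$ and $\zeta:=\pro g{y-x}/4$,
\[
w_nA_n[x]=\zeta^3(1-\zeta^2)^{n-2},\qquad\sum_{n=2}^m\frac{P_n[x]}n\le\frac38\min\{1,m\zeta^2\}.
\]
\end{lemma}

\begin{proof}
Let $a:=\frac12(-g,\pro gy,0,0)$, so that $\|a\|<1$ and $\pro a{\hat x}=\zeta$.
Let $B:=(I-aa^\top)^{1/2}$.
Then $\|B\hat x\|^2=1-\zeta^2$.
Also $\pro{e_{d+2}}{B\hat x}=\frac12$, because $Be_{d+2}=e_{d+2}$.

We have $\pro v{v'}=\pro av\pro a{v'}+\pro{Bv}{Bv'}$.
By the binomial theorem, the map
\[
v^{\otimes n}\longmapsto\Bigl(\tbinom nj^{1/2}\pro av^j(Bv)^{\otimes(n-j)}\Bigr)_{j=0}^n
\]
preserves inner products, so it extends to a linear isometry on $\mathcal H_n$.
Let $U_2$ be its component $j=2$.
Let $U_1$ be its component $j=1$, followed by pairing one tensor factor with $e_{d+2}$.
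Both maps have norm at most $1$, and
\[
U_1\hat x^{\otimes n}=\tfrac12\sqrt n\,\zeta\,(B\hat x)^{\otimes(n-2)},\qquad
U_2\hat x^{\otimes n}=\tbinom n2^{1/2}\zeta^2(B\hat x)^{\otimes(n-2)}.
\]

Define $A_n:=\frac12(U_1^\top U_2+U_2^\top U_1)$ and $P_n:=\frac12(U_1^\top U_1+U_2^\top U_2)\preceq I$.
Then $P_n\pm A_n=\frac12(U_1\pm U_2)^\top(U_1\pm U_2)\succeq0$.
For every $\xi\in\mathcal H_n$,
\[
\|A_n\xi\|^2\le\tfrac14(\|U_1\xi\|+\|U_2\xi\|)^2\le\pro\xi{P_n\xi},
\]
so $A_n^2\preceq P_n$.
The formula for $A_n[x]$ follows from the expressions for $U_1$ and $U_2$. They also give
\[
\sum_{n=2}^m\frac{P_n[x]}n=\frac18\sum_{n=2}^m\zeta^2(1-\zeta^2)^{n-2}+\frac14\sum_{n=2}^m(n-1)\zeta^4(1-\zeta^2)^{n-2}.
\]
Consider independent trials with success probability $\zeta^2$.
The first sum on the right is the probability of at least one success in $m-1$ trials.
The second is the probability of at least two successes in $m$ trials.
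Each is at most $\min\{1,m\zeta^2\}$.
\end{proof}

The second fact provides the starting point of the matrix potentials.

\begin{lemma}\label{lem:prior}
There are numbers $S_n\ge0$ with $\sum_{n\ge2}S_n/n^2\le C\Gamma$, and finite families $\mathcal L_n$ of symmetric operators on $\mathcal H_n$, such that
\[
\sum_{L\in\mathcal L_n}\tr\e^L\le1,\qquad\max_{L\in\mathcal L_n}L[x]\ge-S_n\quad\text{for all }x\in\X.
\]
\end{lemma}

\begin{proof}
If $\Gamma=\log^2(\e d)$, take $S_n:=\log\dim\mathcal H_n$ and $\mathcal L_n:=\{-S_nI\}$.
Since $S_n=\sum_{i=1}^n\log(1+(d+2)/i)$ and $\sum_{n\ge i}n^{-2}\le2/i$,
\[
\sum_{n\ge2}\frac{S_n}{n^2}\le\sum_{i\ge1}\frac2i\log\Bigl(1+\frac{d+2}i\Bigr)
\le2\log(d+3)\sum_{i\le d+2}\frac1i+\sum_{i>d+2}\frac{2(d+2)}{i^2}=O(\log^2(\e d)).
\]

Otherwise $K$ is finite and $\Gamma=\log(\e dK)$.
We use Maurey's sampling argument \citep{pisier}.
Let $s:=\lceil\sqrt n\rceil\ge2$.
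For any $x\in\X$, the average of $s$ independent random vertices with mean $x$ has mean squared distance at most $1/s$ from $x$.
Thus $\|x-c\|^2\le1/s$ for one of the at most $K^s$ averages $c$ of $s$ vertices.
For each such average, define the positive definite matrix of unit trace
\[
\sigma_c:=\Bigl(1-\frac1s\Bigr)\hat c\hat c^\top+\frac{I-\hat c\hat c^\top}{s(d+2)}.
\]
Let $L_c$ be the restriction of $\log(\sigma_c^{\otimes n})-(s\log K)I$ to its invariant subspace $\mathcal H_n$.
Then $\sum_c\tr\e^{L_c}\le1$.
If $\|x-c\|^2\le1/s$, then $1-\pro{\hat x}{\hat c}^2\le\|\hat x-\hat c\|^2\le1/s$, and so
\[
-L_c[x]=s\log K-n\pro{\hat x}{(\log\sigma_c)\hat x}\le s\log K+\frac ns\bigl(2+\log(s(d+2))\bigr)=:S_n.
\]
Here $S_n=O(\sqrt n\log(\e dKn))$, which gives $\sum_nS_n/n^2=O(\log(\e dK))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
For $2\le n\le m$, let $A_{t,n}$ and $P_{t,n}$ be the operators of Lemma~\ref{lem:operators} for $(y,g)=(x_t,g_t)$.
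Put $\theta_n:=\eta\sqrt n\le1/8$, and define
\[
H_{t,n}:=\theta_n(A_{t,n}-\E_{t-1}A_{t,n})-8\theta_n^2P_{t,n},\qquad
Z_{t,n}:=\log\sum_{L\in\mathcal L_n}\tr\exp\Bigl(L+\sum_{s\le t}H_{s,n}\Bigr).
\]
We show that the required process is
\[
X_t:=\frac1{24}\sum_{n=2}^m\frac{w_n}{\theta_n}(Z_{t,n}-Z_{0,n}).
\]

Fix $t$ and $n$, and drop them from the notation.
We have $\|H\|\le3\theta<1$, and hence $|\Delta Z|\le3\theta$.
Let $\rho$ be $\sum_L\exp(L+\sum_{s<t}H_{s,n})$ divided by its trace.
It is positive semidefinite and is determined before round $t$.
The Peierls--Bogoliubov and Golden--Thompson inequalities state that, for symmetric $S$ and $H$,
\[
\frac{\tr(\e^SH)}{\tr\e^S}\le\log\frac{\tr\e^{S+H}}{\tr\e^S}\le\log\frac{\tr(\e^S\e^H)}{\tr\e^S}.
\]
Apply them to block-diagonal matrices with one block for each $L$, and use $\e^H\preceq I+H+H^2$.
This gives
\[
0\le\Delta Z-\tr(\rho H)\le\tr(\rho H^2).
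\]

Let $p:=\E_{t-1}\tr(\rho P)$. The definition of $H$ and the bound $-P\preceq A\preceq P$ give
\[
\E_{t-1}\tr(\rho H)=-8\theta^2p,\qquad\E_{t-1}|\tr(\rho H)|\le2\theta p+8\theta^2p\le3\theta p.
\]
Moreover, $H^2\preceq2\theta^2(A-\E_{t-1}A)^2+128\theta^4P^2$.
Since $\E_{t-1}(A-\E_{t-1}A)^2\preceq\E_{t-1}A^2\preceq\E_{t-1}P$ and $P^2\preceq P$, we get $\E_{t-1}\tr(\rho H^2)\le4\theta^2p$.
Therefore
\[
\E_{t-1}\Delta Z\le-4\theta^2p,\qquad\E_{t-1}|\Delta Z|\le4\theta p.
\]
As $\theta\ge\eta$, this implies $\E_{t-1}\Delta Z\le-\eta\E_{t-1}|\Delta Z|$.
By the triangle inequality, $X$ has the same property.
Also $X_0=0$ and $|\Delta X_t|\le\frac18\sum_nw_n\le\frac12\sum_{n\ge2}n^{-3/2}\le1$.
Thus $X$ is $\eta$-damped.

Finally, $\log\tr\e^S$ is at least the largest eigenvalue of $S$, and $Z_{0,n}\le0$.
So Lemma~\ref{lem:prior} gives, for every $x\in\X$,
\[
\sum_tH_{t,n}[x]\le Z_{T,n}-Z_{0,n}+S_n.
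\]
Multiply by $w_n/\theta_n$ and sum over $n$.
Using \eqref{eq:psi}, Lemma~\ref{lem:operators}, $w_n/\theta_n\le4/(\eta n^2)$, and $w_n\theta_n\le4\eta/n$, we obtain
\begin{align*}
\sum_t\bigl(\psi(\zeta_t^x)-\E_{t-1}\psi(\zeta_t^x)\bigr)
&\le24X_T+\frac4\eta\sum_{n=2}^m\frac{S_n}{n^2}+32\eta\sum_t\sum_{n=2}^m\frac{P_{t,n}[x]}n\\
&\le24X_T+\frac{C\Gamma}\eta+12\eta N^x.\qedhere
\end{align*}
\end{proof}

\end{document}
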